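\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\title{On the Price of Tracking in Federated Bilevel Optimization:\\ Tight Lower Bounds with Two Scalar Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $K$ devices and $T$ iterations, momentum-based variance reduction for federated bilevel optimization bounds the trajectory average of two errors by about $(KT)^{-2/3}$: the squared hypergradient and the squared distance to the lower-level solution. We prove that this guarantee cannot be improved even when both variables are scalars. For algorithms whose devices stay within a constant distance of their average, the minimax rate is $\Theta((KT)^{-2/3}+T^{-1})$ in every dimension. The lower bound uses smooth sample functions and allows randomization, sample reuse and unlimited communication. It comes from a trade-off between the two errors, which a new algorithm attains up to logarithms for one device and one hyperparameter. We also show that the $T^{-2/3}$ rate for the average squared gradient in single-level optimization is optimal in the plane, and is not optimal on the line.
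\end{abstract}

\section{Introduction}
Many learning tasks fit a model $y$ to data and tune parameters $x$ on top of that fit. When $K$ devices sample from the same distributions, the task is
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\ \Phi(x)=f(x,y^*(x))\qquad \text{s.t.}\quad y^*(x)=\arg\min_{y\in\R^{d_y}}g(x,y),
\end{equation}
where $f=\E_\xi f(\cdot\,;\xi)$ and $g=\E_\zeta g(\cdot\,;\zeta)$. Gao \cite{gao} proposed the algorithm LocalBSGVR for this problem. Writing $\bar x_t,\bar y_t$ for the averages over devices, that work bounds both
\begin{equation}\label{eq:measure}
\cS=\frac1T\sum_{t=1}^T\E\|\nabla\Phi(\bar x_t)\|^2
\quad\text{and}\quad
\cY=\frac1T\sum_{t=1}^T\E\|\bar y_t-y^*(\bar x_t)\|^2
\end{equation}
at the rate $(KT)^{-2/3}$. This promises more than one good output. For most of the run, the federation holds nearly stationary hyperparameters together with a model that is trained for them.

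Existing lower bounds do not explain this rate for the problems that motivate it. Their dimension grows polynomially with the inverse accuracy, whereas $x$ often consists of a few hyperparameters. In low dimension, search can be much faster than descent \cite{cbs,bm}. Indeed, we show that with one hyperparameter $\cS$ alone can be reduced to $\tilde O(1/T)$. It is also easy to make $\cY$ alone small, by never moving $x$. One might therefore expect a faster rate for the sum.

\subsection{Contribution}
We show that there is none, unless the devices move far from the average at which the errors are measured. An algorithm must inspect $\Omega(\epsilon^{-1/2})$ unit intervals to find a point with $|\Phi'|^2\le\epsilon$. Our main lemma says that each new interval costs a constant amount of cumulative tracking error, in an amortized sense, however slowly it is approached. This gives the following results, which Table~\ref{tab} compares with earlier ones.
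\begin{itemize}
\item We determine the minimax rate of $\cS+\cY$ under the assumptions of \cite{gao}, in every dimension and without a logarithmic gap.
\item With two hyperparameters, we prove the same lower bound for $\cS$ alone. For $\cS+\cY$ it also survives, up to logarithms, access to exact values of $\Phi$.
\item For one device and one hyperparameter, we find the whole trade-off: $\cS\,\cY^2\approx T^{-2}$ for $\cS\gtrsim 1/T$. The guarantee of \cite{gao} is the point of this curve where the two errors are equal.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{l|ccc}
\toprule
Result & Iterations & Dimension & Measure\\
\midrule
LocalBSGVR \cite{gao} & $\tilde O(1/(K\epsilon^{3/2}))$ & any & $\cS+\cY$\\
Arjevani et al.\ \cite{arj} & $\Omega(1/(K\epsilon^{3/2}))$ & $\mathrm{poly}(1/\epsilon)$ & one output\\
Estimating a mean & $\Omega(1/(K\epsilon))$ & $1$ & one output\\
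\midrule
Corollary~\ref{cor:rate}, Theorem~\ref{thm:upper} & $\Theta(1/(K\epsilon^{3/2}))$ & $d_x\ge1$ & $\cS+\cY$\\
Theorems~\ref{thm:plane}, \ref{thm:upper} & $\Theta(1/(K\epsilon^{3/2}))$ & $d_x\ge2$ & $\cS$\\
Theorems~\ref{thm:scalar}, \ref{thm:scan} & $\tilde\Theta(1/\epsilon)$ & $d_x=1$ & $\cS$\\
\bottomrule
\end{tabular}
\caption{Iterations needed for squared error $\epsilon$ when $K\le\epsilon^{-1/2}$. Our rows hold for any $d_y\ge1$ and include the drift term \eqref{eq:drift}. The instance of \cite{arj} does not satisfy Assumption~\ref{a2}.}\label{tab}
\end{table}

\section{Related Work}
\subsection{Stochastic Bilevel and Nonconvex Optimization}
Ghadimi and Wang \cite{gw} analyzed stochastic hypergradient methods, and the estimator in LocalBSGVR is STORM \cite{storm}. Arjevani et al.\ \cite{arj} proved the matching single-level lower bound in high dimension, with samples that are smooth only in mean square. Later bilevel lower bounds address first-order oracles and condition numbers \cite{kwon,cjz,gu}, or finite sums of smooth components \cite{zn}. They also use growing dimension.

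For exact oracles, fixed dimension was studied by Vavasis \cite{vav} and by Bubeck and Mikulincer \cite{bm}. Gradient descent was recently shown to be optimal in constant dimension \cite{d7,fixed}, which is an $\Omega(1/\epsilon)$ bound in our normalization. The closest work is that of Chewi, Bubeck and Salim \cite{cbs}. They showed that randomized methods on the line need $\Theta(\epsilon^{-1/2})$ exact derivatives, and only $\Theta(\log(1/\epsilon))$ queries when values are available. Our scalar upper-level function is their hidden bump. The new step converts a number of inspected locations into a cumulative statistical error.

Summed squared gradients appear as local regret in \cite{hsz}. Lai and Robbins \cite{lr} studied the summed squared error of stochastic approximation for one fixed root. Here the root moves along a path that the algorithm chooses.

\subsection{Federated Learning}
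FedNest \cite{fednest} and FedBiOAcc \cite{lhh} handle heterogeneous devices, and the latter attains the sample and communication exponents of \cite{gao}. Lower bounds for intermittent communication are known for convex \cite{wood} and nonconvex \cite{patel} problems, again in high dimension. We know of no earlier lower bound with the exponent $3/2$ for general algorithms in a fixed dimension.

\section{Preliminaries}
\paragraph{Assumptions.} We keep the three assumptions of \cite{gao}.
\begin{assumption}\label{a1}
Every $g(x,\cdot\,;\zeta)$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}\label{a2}
For every sample, the maps $f$, $\nabla f$, $\nabla g$, $\nabla^2_{xy}g$, $\nabla^2_{yy}g$ are Lipschitz in $(x,y)$, with constants $L_0,L_1,L_1,L_{21},L_{22}$ respectively.
\end{assumption}
\begin{assumption}\label{a3}
At every point, $\nabla g(\cdot\,;\zeta)$ has variance at most $\sigma^2$.
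\end{assumption}
A problem is \emph{admissible} if it satisfies these assumptions and $\Phi(0)-\inf\Phi\le\Delta$. The constants are arbitrary positive numbers with $L_1>\mu$. Throughout, $c,C>0$ depend only on them and may change between lines. We put $N=KT$ and $\ell=\log(3N)$, and $\tilde O$ hides powers of $\ell$.

\paragraph{Hypergradient.} With derivatives evaluated at $(x,y^*(x))$,
\[
\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\,z^*(x),\qquad z^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf ,
\]
and $y^*$ is $(L_1/\mu)$-Lipschitz \cite{gw}. Hence $z^*$ and $\nabla\Phi$ are $C$-Lipschitz, $\|z^*\|\le L_0/\mu$, and $\|\nabla\Phi\|\le L_0+L_0L_1/\mu$.

\paragraph{Algorithms.} As in LocalBSGVR, the algorithm is given $y_0=y^*(0)$. In iteration $t$, each device $k$ chooses a point $(x_t^{(k)},y_t^{(k)})$ and a sample $(\xi,\zeta)$, either fresh or previously used by any device. It receives $\nabla f$, $\nabla g$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ for that sample at that point. These choices are arbitrary measurable functions of $y_0$, a random seed, and all answers of all devices in earlier iterations. One step of LocalBSGVR takes $O(\ell)$ such iterations, because of its Neumann series.

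The averages in \eqref{eq:measure} need not be related to the queries, since one device could cancel the positions of all the others. We therefore record the fraction of \emph{stray} queries,
\begin{equation}\label{eq:drift}
\cD=\frac1{KT}\sum_{t,k}\Pr\big(\|x_t^{(k)}-\bar x_t\|>1\big).
\end{equation}
It is zero for one device and for synchronous methods. In general it is at most the mean squared consensus error in $x$. By rescaling $x$, any constant can replace the radius $1$. The local variables $y_t^{(k)}$ are unrestricted.

\section{Optimal Rates for Federated Bilevel Optimization Problems}
\subsection{Lower Bound with Two Scalar Variables}
In our hard problem, $\Phi$ descends with slope about $\sqrt\epsilon$, except on hidden unit intervals about $\epsilon^{-1/2}$ apart. The solution $y^*$ interpolates the unknown biases of a row of coins, one per interval, and a sample is one flip of every coin.

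Because the samples are smooth, the first visit to an interval need not be costly. An algorithm can learn the next coin from the edge of its support, where it barely affects $y^*$. We show by a potential argument that the cost is then paid in the neighboring intervals. All proofs are in the appendix.

\begin{theorem}\label{thm:scalar}
Let $d_x,d_y\ge1$. If an algorithm guarantees $\cS\le\epsilon_1$ and $\cY+\cD\le\epsilon_2$ on every admissible problem, then
\[
\epsilon_1\ge\frac cT\qquad\text{and}\qquad KT\epsilon_2+\log(3KT)\ge\frac{c}{\sqrt{\epsilon_1}} .
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $d_x,d_y\ge1$. A guarantee $\cS+\cY+\cD\le\epsilon$ requires
\[
\epsilon\ge c\Big(\frac1{(KT)^{2/3}}+\frac1T\Big),\qquad\text{that is,}\qquad T=\Omega\Big(\frac1{K\epsilon^{3/2}}+\frac1\epsilon\Big).
\]
\end{corollary}

\begin{remark}
Thus the rate of LocalBSGVR is already forced by two scalar variables. The range $K=O(\epsilon^{-1/2})$, implicit in its choice of the communication period, is the whole range in which linear speedup is possible for this measure.
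\end{remark}

\subsection{Lower Bounds with Two Hyperparameters}
The scalar problem relies on the tracking term and on the absence of function values. A second hyperparameter lets us remove either condition. First, the graph of $y^*$ can be turned into a winding valley of $\Phi$.

\begin{theorem}\label{thm:plane}
Let $d_x\ge2$. If an algorithm guarantees $\cS+\cD\le\epsilon$ on every admissible problem, then $\epsilon\ge c((KT)^{-2/3}+T^{-1})$. This holds even if $f$ does not depend on $y$ and $g$ is a known quadratic.
\end{theorem}

\begin{remark}
For $K=1$ this is a single-level statement. No stochastic gradient method makes the average squared gradient at its queries $o(T^{-2/3})$ on $\R^2$, even if every sample is smooth and Lipschitz and can be reused.
\end{remark}

Second, function values expose the hidden bump by bisection, but they do not expose a hidden trench.

\begin{theorem}\label{thm:values}
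Let $d_x\ge2$, and let each query also return the values of the sample functions and the exact value of $\Phi$. A guarantee $\cS+\cY+\cD\le\epsilon$ on every admissible problem still requires $\epsilon\ge c\,(KT\ell^5)^{-2/3}$.
\end{theorem}

\subsection{Matching Algorithms}
The next theorem combines STORM with the auxiliary linear system of \cite{soba}, as in \cite{lhh}. The method is not new. We include its analysis to show that Corollary~\ref{cor:rate} and Theorem~\ref{thm:plane} are tight when every sample is counted.

\begin{theorem}\label{thm:upper}
In every dimension, there is an algorithm with $\cD=0$ and $\cS+\cY\le C((KT)^{-2/3}+T^{-1})$ on every admissible problem. It communicates $O(\min\{(KT)^{2/3},T\})$ times.
\end{theorem}

To reach the other points of the trade-off, let $K=d_x=1$ and $\delta=\sqrt\epsilon$. Algorithm~\ref{alg} examines one random point per unit interval, at a \emph{random} precision. A rise of $\Phi$ is then detected with probability at least proportional to its total height, whether it is steep or gentle.

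The routine $\textsc{Test}(x,s)$, for $s\ge\delta$, runs through $r=1,\frac12,\frac14,\dots$ and computes an estimate $\hat g$ of $\Phi'(x)$ with accuracy $r$. If $|\hat g|>r+\delta$, it returns the sign of $\hat g$. Otherwise it returns ``flat'' if $r\le s/2$, and continues if not. The routine $\textsc{Stay}(x)$ runs lower-level SGD at $x$ for the remaining time. Appendix~\ref{app:scan} specifies the estimates and the warm starts.

\begin{algorithm}[h]
\caption{RandomScan (cut off after $T$ iterations)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\delta=\sqrt\epsilon$, $G=1+L_0+L_0L_1/\mu$.
\STATE If $\textsc{Test}(0,\delta)$ is flat, $\textsc{Stay}(0)$. Otherwise orient the line so that the result is $-$.
\FOR{$i=0,\dots,T-1$}
\STATE Draw $X_i\in[i,i+1]$ and $U_i\in[0,G]$ uniformly. Set $s_i=\max\{U_i/3,\delta\}$.
\STATE Run $\textsc{Test}(X_i,s_i)$. If it is flat and $s_i=\delta$, $\textsc{Stay}(X_i)$.
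\STATE If it is $+$, bisect $[0,X_i]$ using $\textsc{Test}(\cdot,\delta)$ until a midpoint $x$ is flat, and $\textsc{Stay}(x)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scan}
Let $K=d_x=1$, $d_y\ge1$ and $1/T\le\epsilon\le1$. On every admissible problem, Algorithm~\ref{alg} satisfies
\[
\cS\le4\epsilon+\frac{C\ell^3}{T},\qquad \cY\le\frac{C\ell^4}{T\sqrt\epsilon}.
\]
\end{theorem}

Taking $\epsilon=T^{-\alpha}$ and comparing with Theorem~\ref{thm:scalar} gives the exact region of rates.

\begin{corollary}
Let $K=d_x=1$ and $\alpha,\beta>0$. The guarantees $\cS=\tilde O(T^{-\alpha})$ and $\cY=\tilde O(T^{-\beta})$ are simultaneously achievable if and only if $\alpha\le1$ and $\alpha+2\beta\le2$.
\end{corollary}

\begin{remark}
If all devices copy one run with $\epsilon=1/T$, then $\cS=\tilde O(1/T)$ and $\cD=0$. So Theorem~\ref{thm:plane} fails for $d_x=1$, and the tracking term cannot be dropped from Corollary~\ref{cor:rate}.
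\end{remark}

\section{Conclusion}
The joint guarantee on stationarity and tracking in \cite{gao} is optimal in the smallest possible dimension, where it is one point of a tight trade-off. Our lower bounds concern trajectory averages with controlled drift. They do not bound the cost of producing a single stationary point, or the number of communication rounds. We have not optimized the dependence on the condition number, and we have attained the full trade-off curve only for one device.

\appendix
\section{The Cost of Exploration}
The hard problems are random. In Appendices A--D, expectations include this randomness. A guarantee for every admissible problem also holds for these expectations.

Fix $d\in\{1,2\}$ and let $u$ denote the first $d$ coordinates of $x$. In this section $|\cdot|$ is the maximum norm on $\R^d$. The \emph{cell} of $x$ is the $j\in\Z^d$ with $u\in j+[-\frac12,\frac12)^d$. Let $\cV$ be the set of cells of all the points $x_t^{(k)}$ and $\bar x_t$.

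Take a smooth $\psi:\R^d\to[0,1]$ supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Draw biases $\theta_j$, $j\in\Z^d$, independently and uniformly from $[\frac14,\frac34]$. Given $\theta$, a sample consists of two arrays $\zeta,\zeta'$ with independent entries $\zeta_j,\zeta_j'\sim\mathrm{Bernoulli}(\theta_j)$. Put
\[
H(u;\zeta)=\sum_j\zeta_j\psi(u-j),\qquad h(u)=\sum_j\theta_j\psi(u-j).
\]
Both functions lie in $[0,4]$, and their first three derivatives are bounded by absolute constants. Also $h(0)=\theta_0$.

In a \emph{coin problem}, the answer at $(x,y)$ depends only on that point, the entries $\zeta_j,\zeta'_j$ with $|j-u|<1$, and auxiliary randomness independent of the biases and flips. Moreover, $y_0$ is a function of $\theta_0$.

\begin{lemma}\label{lem:explore}
Run any algorithm on a coin problem. Let $\hat h_t$ be any function of the information available before iteration $t$, and put $\cL=\frac1T\sum_t\E(\hat h_t-h(\bar u_t))^2$. With $\Lambda=\ell^{d-1}$,
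\[
\E|\cV|\le C\Lambda^3\big(N(\cL+\cD)+\ell\big).
\]
\end{lemma}

The proof uses a counting lemma and a fact about one coin.

\begin{lemma}\label{lem:count}
For $i_1,\dots,i_N\in\Z^d$, let $n_s=\#\{s'<s:|i_{s'}-i_s|\le2\}$. For an absolute constant $C_1$, the number of distinct $i_s$ is at most $C_1\Lambda\sum_s(1+n_s)^{-1}$.
\end{lemma}
\begin{proof}
After step $s$, define
\[
w_j=\sum_{s'\le s}2^{-|j-i_{s'}|},\qquad P=\sum_{j\in\Z^d}\frac{w_j}{1+w_j}.
\]
Initially $P=0$. At the end, each distinct $i_s$ contributes at least $\frac12$ to $P$.

Just before step $s$, write $w=w_{i_s}$ and $W=1+w$. Then $(1+n_s)/4\le W\le N$. If $|j-i_s|=r$, the triangle inequality gives $w_j\ge2^{-r}w$. By concavity, step $s$ increases the $j$th term of $P$ by at most
\[
\frac{2^{-r}}{(1+2^{-r}w)^2}\le\min\Big\{\frac{2^r}{W^2},2^{-r}\Big\}=\frac{2^{-|r-\log_2W|}}{W}.
\]
There are at most $2$ such $j$ when $d=1$, and at most $8r+1$ when $d=2$. Summing over $r$ shows that $P$ increases by at most $C\Lambda/W$. Now sum over $s$.
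\end{proof}

\begin{lemma}\label{lem:coin}
Let $V(n)$ be the posterior variance of a bias, uniform on $[\frac14,\frac34]$, after $2n$ flips. Let $E_n$ be the event that their empirical frequency is outside $[\frac14,\frac34]$, with $E_0=\emptyset$. Then $V(n)\ge c/(1+n)^2$ always, and $V(n)\ge c/(1+n)$ outside $E_n$. For $n\ge1$, $\Pr(E_n)\le\sqrt{\pi/n}$.
\end{lemma}
\begin{proof}
A density bounded by $B$ has variance at least $1/(12B^2)$. So if the log-density is within $1$ of its maximum on an interval of length $b$, the variance is at least $b^2/(12e^2)$.

On $[\frac14,\frac34]$, the first two derivatives of the log-posterior are bounded in absolute value by $8n$ and $32n$. An interval with $b=1/(8(1+n))$ next to the maximizer therefore always works. Outside $E_n$ the derivative vanishes at the maximizer, so $b=1/(4\sqrt{1+n})$ works. Finally, Hoeffding's inequality at the two endpoints gives $\Pr(E_n)\le4\int_0^\infty e^{-4nv^2}dv=\sqrt{\pi/n}$.
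\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
Number the queries $s=1,\dots,N$ in the order of iterations. The \emph{center} $i_s$ of a query in iteration $t$ is its own cell if it is stray, and the cell of $\bar x_t$ otherwise. Its own cell, and every coin that affects its answer, is within distance $2$ of $i_s$. With $\cI=\{i_s:s\le N\}$, this gives
\begin{equation}\label{eq:VI}
\E|\cV|\le25\,\E|\cI|+N\cD .
\end{equation}

Generate the samples as follows. Each coin has an infinite stream of flips. Query $s$ exposes the next two flips of every coin $j$ with $|j-i_s|\le2$. They become the entries $\zeta_j,\zeta_j'$ of the sample in use if these entries are still undefined, and are unused otherwise. The answers have the correct law, also when samples are reused. Before query $s$, exactly $2n_s$ flips of coin $i_s$ are exposed.

Condition on the seed, the auxiliary randomness, $\theta_0$, and the flips exposed before query $s$. This determines $\hat h_t$ and all the points of the current iteration $t$. Each exposure is chosen from data already exposed, so the likelihood factorizes and the biases remain independent. Write $V_j(n)$ and $E_{j,n}$ for the quantities of Lemma~\ref{lem:coin} for coin $j$.

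Call $s$ \emph{regular} if it is not stray and $i_s\ne0$. For such $s$, the coefficient of $\theta_{i_s}$ in $h(\bar u_t)$ is $1$. The conditional mean squared error of $\hat h_t$ is thus at least $V_{i_s}(n_s)$, and
\begin{equation}\label{eq:var}
\E\sum_{s\text{ regular}}V_{i_s}(n_s)\le N\cL .
\end{equation}

Fix an integer $n_0\ge1$ and let $\beta_j=\sum_{n\ge n_0}\mathbf 1\{E_{j,n}\}/(1+n)$. Lemma~\ref{lem:coin} gives $\E\beta_j\le4/\sqrt{n_0}$ and
\[
\frac1{1+n}\le Cn_0V_j(n)+\frac{\mathbf 1\{n\ge n_0,\ E_{j,n}\}}{1+n}.
\]
Queries with the same center have distinct values of $n_s$. Separating stray queries, queries with center $0$, and regular queries, we obtain
\[
\sum_s\frac1{1+n_s}\le\#\{\text{stray}\}+(1+\log N)+Cn_0\sum_{s\text{ regular}}V_{i_s}(n_s)+\sum_{j\in\cI\setminus\{0\}}\beta_j .
\]

For $j\ne0$, let $A_j$ be the event that some flip of coin $j$ is exposed. The run up to the choice of the first query that exposes it does not use $\theta_j$ or its stream. Hence $A_j$ is independent of $\beta_j$. Since $j\in\cI$ implies $A_j$, and $\sum_j\mathbf 1\{A_j\}\le25|\cI|$, the last sum has expectation at most $100\,\E|\cI|/\sqrt{n_0}$. By Lemma~\ref{lem:count} and \eqref{eq:var},
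\[
\E|\cI|\le C_1\Lambda\Big(N\cD+\ell+Cn_0N\cL+\frac{100}{\sqrt{n_0}}\E|\cI|\Big).
\]
Take $n_0=\lceil(200C_1\Lambda)^2\rceil$, absorb the last term on the left, and apply \eqref{eq:VI}.
\end{proof}

\section{Proof of Theorem~\ref{thm:scalar} and Corollary~\ref{cor:rate}}
Let $\nu=(\mu+L_1)/2$, and let $a>0$ be a small constant. We describe each construction in the smallest dimension. Further coordinates of $x$ are ignored, and further coordinates of $y$ enter only through a term $\frac\nu2\|\cdot\|^2$ in $g$.

\paragraph{The first inequality.} Take $g=\frac\nu2y^2$ and $f=a\sin(x+U)$, with $U$ uniform on $[0,2\pi]$. The point $\bar x_1$ is independent of $U$, so $\cS\ge a^2/(2T)$. This also applies in the settings of Theorems~\ref{thm:plane} and~\ref{thm:values}.

\paragraph{The lower level.} Let $\omega$ be smooth and compactly supported, with $\omega(y)=y$ on $[-1,1]$. Set
\begin{equation}\label{eq:g}
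g(x,y;\zeta)=\tfrac\nu2y^2-\nu aH(u;\zeta)\,\omega(y).
\end{equation}
The first three derivatives of the second term are at most $Ca$, uniformly in $\zeta$. Since $\mu<\nu<L_1$, all assumptions on $g$ hold for small $a$. For $|y|\le1$, the mean of $\partial_yg$ is $\nu(y-ah(u))$. So $y^*(x)=ah(u)$ when $a\le\frac14$. With $\hat h_t=\bar y_t/a$, we have $\cL\le\cY/a^2$.

\paragraph{The upper level.} Let $d=1$. Let $b\ge0$ be smooth, supported in $(-\frac12,\frac12)$, with integral $1$. For an integer $M\ge1$, draw a uniform residue $J$ modulo $M$, and call the cells $j\equiv J$ \emph{marked}. Following \cite{cbs}, define
\[
\phi(0)=0,\qquad \phi'(u)=-\frac1M+\sum_{j\text{ marked}}b(u-j).
\]
The function $\phi$ is periodic, has oscillation at most $1$, and has derivatives bounded uniformly in $M$. Thus $f=a\phi(u)$ and \eqref{eq:g} form an admissible coin problem for small $a$.

\begin{lemma}\label{lem:hit}
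Suppose that the answers in unmarked cells do not depend on $J$. If $\cV$ contains a marked cell with probability at least $\frac12$, then $\E|\cV|\ge M/16$.
\end{lemma}
\begin{proof}
Consider a reference run with the same seed and coins, answered as if no cell were marked. List its cells in order of first appearance. The list is independent of $J$, so with probability at least $\frac34$ none of its first $\lfloor M/4\rfloor$ cells is marked. The two runs choose the same points up to and including the first iteration with a marked cell. Hence $|\cV|>M/4$ with probability at least $\frac12-\frac14$.
\end{proof}

\paragraph{The second inequality.} Choose $M=\lfloor a/(3\sqrt{\epsilon_1})\rfloor$. If $M=0$, the inequality follows from $\ell\ge1$. Otherwise $|\Phi'|=a/M$ in unmarked cells, so $\cV$ avoids the marked cells with probability at most $M^2\epsilon_1/a^2<\frac12$. Lemma~\ref{lem:hit}, and Lemma~\ref{lem:explore} with $\Lambda=1$, give
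\[
M/16\le\E|\cV|\le C(N\epsilon_2+\ell).
\]
This proves the theorem.

For the corollary, take $\epsilon_1=\epsilon_2=\epsilon$. Then either $\epsilon\ge cN^{-2/3}$ or $\epsilon\ge c\ell^{-2}$. The second alternative implies the first with a smaller constant. \qed

\section{Proof of Theorem~\ref{thm:plane}}
Write $x=(u,v)$, keep $d=1$, and let $g=\frac\nu2y^2$. Take a smooth $\rho\ge0$ with bounded $\rho''$, such that $\rho(v)=v^2/2$ on $[-1,1]$ and $1\le|\rho'|\le2$ elsewhere. Take a smooth, compactly supported $\chi$ equal to $1$ on $[-1,1]$. For the sample $\xi=(\zeta,\zeta')$, set
\[
f(x;\xi)=a\Big[\phi(u)+\rho(v)+\chi(v)\Big(\frac{\gamma^2}2H(u;\zeta)H(u;\zeta')-\gamma vH(u;\zeta)\Big)\Big].
\]
Choose the absolute constant $\gamma>0$ so that $\gamma h\le1$, $\gamma|h'|\le1$, and the last term in brackets has $v$-derivative at most $\frac12$ in absolute value. For small $a$, this is an admissible coin problem.

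If $|v|\le1$, put $e=v-\gamma h(u)$. Since $\zeta$ and $\zeta'$ are independent given $\theta$,
\[
\Phi=a\big(\phi(u)+e^2/2\big),\qquad\nabla\Phi=a\big(\phi'(u)-\gamma h'(u)e,\ e\big).
\]
If $|v|>1$, then $|\partial_v\Phi|\ge a/2$. Let $\hat v$ be $v$ clipped to $[-1,1]$. In both cases,
\[
\|\nabla\Phi\|\ge\frac a4|\hat v-\gamma h(u)|,\qquad\text{and}\qquad\|\nabla\Phi\|\ge\frac a{2M}\ \text{ in unmarked cells}.
\]
Taking $\hat h_t$ to be the clipped $\bar v_t$ divided by $\gamma$, the first bound gives $\cL\le C\cS$.

Let $M=\lfloor a/(3\sqrt\epsilon)\rfloor$, which we may assume is positive. By the second bound, $\cV$ avoids the marked cells with probability at most $\frac49$. Lemmas~\ref{lem:hit} and~\ref{lem:explore} give $M/16\le C(N\epsilon+\ell)$, and we conclude as for Corollary~\ref{cor:rate}. \qed

\section{Proof of Theorem~\ref{thm:values}}
Use \eqref{eq:g} with $d=2$, and now write $x=(u,v)$ for the two scalar coordinates. The upper level is a trench in the style of \cite{vav,bm}, along a multiscale path as in \cite{hm}. We analyze it by resampling the tail of the path, as in \cite{aar}.

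\paragraph{Construction.} Let $M=2^m$ with $m\ge1$. Let $\tau$ be smooth, with $\tau=0$ on $(-\infty,0]$, $\tau=1$ on $[1,\infty)$, and $0\le\tau'\le2$. With independent $U_{l,k}$ uniform on $[-1,1]$, put
\[
w(u)=\frac1{8m}\sum_{l=0}^{m-1}\sum_{k\ge1}2^lU_{l,k}\,\tau(2^{-l}u-k).
\]
Then $w(u)=0$ for $u\le1$, $|w'|\le\frac14$, and $|w''|\le C$.

Let $\lambda$ be smooth and nondecreasing, zero for $u\le-3$, equal to $u+2$ on $[-1,M]$, and constant for $u\ge M+1$, with $|\lambda'|,|\lambda''|\le C$. In this section, let $\chi(e)=\cos^2(\pi e/2)$ for $|e|\le1$, and $\chi(e)=0$ otherwise. Define
\[
\Phi=f=\frac aM\big[R-4\lambda(u)\chi(v-w(u))\big],\qquad R=\sqrt{1+u^2+v^2}.
\]
Since $\lambda\le CM$ and $\chi'$ is Lipschitz, this is an admissible coin problem for small $a$, also with the enlarged oracle.

\paragraph{Gradients.} Put $e=v-w(u)$ and $G=(M/a)\nabla\Phi$. We claim that $\|G\|\ge\frac1{10}$ outside the \emph{target} $\{u\ge M,\ |e|<1\}$.
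\begin{itemize}
\item Let $u\le1$. Then $|G_2|\ge|v|/R$, because $-v\chi'(v)\ge0$. If $u\le-1$, also $|G_1|\ge|u|/R$, so $\|G\|^2\ge\frac12$. If $|u|\le1$ and $|v|\ge\frac12$, then $|G_2|\ge\frac13$. If $|u|\le1$ and $|v|<\frac12$, then $G_1\le1-4\chi(v)\le-1$.
\item Let $u\ge1$ and $|e|\ge1$. Then $G=\nabla R$ and $\|G\|^2\ge\frac12$.
\item Let $1\le u\le M$ and $|e|<1$. Then $|v|\le u$ and
\[
G_1+w'G_2=\frac{u+vw'}R-4\chi(e),\qquad\frac25\le\frac{u+vw'}R\le\frac54 .
\]
If $\|G\|<\frac1{10}$, this forces $\chi(e)\in[\frac1{16},\frac38]$. Then $|\chi'(e)|=\pi\sqrt{\chi(e)(1-\chi(e))}\ge\frac34$, so $|G_2|\ge3\lambda(u)-1\ge8$, a contradiction.
\end{itemize}

\paragraph{Reaching the target.} Draw $q$ uniformly from $\{1,\dots,M\}$. Obtain $\tilde w$ from $w$ by resampling every $U_{l,k}$ with $k2^l\ge q$. The two paths are exchangeable given $q$, and they agree for $u\le q$. Run the algorithm on both, with the same seed and coins.

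Say that a point \emph{meets} $w$ if $u\ge q$ and $|v-w(u)|\le1$, and likewise for $\tilde w$. Let $E$ be the event that a query or average of the run on $w$ meets $\tilde w$. The runs choose the same points up to and including the first iteration in which a point meets either path. Every point of the target of $w$ meets $w$. By symmetry, the run on $w$ therefore reaches its target with probability at most $2\Pr(E)$.

The run on $w$ is independent of $q$ and of the resampled variables. Condition on $w$ and this run, and fix a cell $(i,j)\in\cV$. If a point in it meets $\tilde w$, then $i\ge q$ and $|j-\tilde w(i)|\le2$.

Let $r=\min\{i-q,M\}$. If $r\ge2$, choose $l$ with $r/4<2^l\le r/2$. The interval $[q,i]$ contains a block $[k2^l,(k+1)2^l]$. Its resampled variable adds to $\tilde w(i)$ an independent term, uniform on an interval of length at least $r/(16m)$. Thus, for every $q\le i$, the cell meets $\tilde w$ with probability at most $Cm/(1+r)$. Averaging over $q$ and summing over cells gives
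\[
\Pr(E)\le Cm^2\,\E|\cV|/M .
\]

\paragraph{Conclusion.} We may assume $\epsilon\le a^2/900$. Let $M$ be the largest power of two not exceeding $a/(15\sqrt\epsilon)$. Since $\epsilon\ge c/T$, we have $m\le C\ell$. All the averages miss the target with probability at most $100M^2\epsilon/a^2<\frac12$. Hence $\Pr(E)\ge\frac14$, and Lemma~\ref{lem:explore} gives
\[
cM/\ell^2\le\E|\cV|\le C\ell^3(N\epsilon+\ell).
\]
So either $\epsilon\ge c(N\ell^5)^{-2/3}$ or $\epsilon\ge c\ell^{-12}$. The second alternative implies the first with a smaller constant. \qed

\section{Proof of Theorem~\ref{thm:upper}}
For $w=(x,y,z)$ with $\|z\|\le L_0/\mu$, let
\[
D(w)=\big(\nabla_xf-\nabla^2_{xy}g\,z,\ \ \nabla_yg,\ \ \nabla^2_{yy}g\,z-\nabla_yf\big).
\]
Its sample version is unbiased and $C$-Lipschitz, and has variance at most $C$. Put $p=\lceil T^{1/3}K^{-2/3}\rceil$ and $b=Kp$. Let $\hat D_r$ be the average over $b$ fresh samples, $p$ on each device. Start from $w_0=(0,y_0,0)$ and $m_0=\hat D_0(w_0)$. All devices perform
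\begin{gather*}
w_{r+1}=\big(x_r-\gamma\eta m_r^x,\ \ y_r-\eta m_r^y,\ \ \Pi(z_r-\eta m_r^z)\big),\\
m_{r+1}=\hat D_{r+1}(w_{r+1})+(1-1/b)\big(m_r-\hat D_{r+1}(w_r)\big),
\end{gather*}
where $\Pi$ projects onto the ball of radius $L_0/\mu$, and $\gamma,\eta\le1$ are constants chosen below.

Dropping the index $r$, put $e=m-D(w)$, $A=\|\nabla\Phi(x)\|^2$, $Y=\|y-y^*(x)\|^2$, $Z=\|z-z^*(x)\|^2$, and $W=A+Y+Z$. Since $D(x,y^*,z^*)=(\nabla\Phi(x),0,0)$, we have $\|D^x-\nabla\Phi\|^2\le C(Y+Z)$ and $\|D\|^2\le CW$. Strong convexity gives
\[
\langle D^y,y-y^*\rangle\ge\mu Y,\qquad\langle D^z,z-z^*\rangle\ge\mu Z-C\sqrt{YZ}.
\]
In one step, $y^*$ and $z^*$ move by at most $C\gamma\eta\|m^x\|$. Use the smoothness of $\Phi$, expand the squares, and apply Young's inequality. With $\varrho=C\eta^2W+C\eta\|e\|^2$, this gives
\begin{align*}
\Phi^+-\Phi&\le\gamma\eta\big(-A/2+C(Y+Z)\big)+\varrho,\\
Y^+-Y&\le\eta\big(-\mu Y+C\gamma^2W\big)+\varrho,\\
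Z^+-Z&\le\eta\big(-\mu Z+CY+C\gamma^2W\big)+\varrho .
\end{align*}
Let $\Psi=\Phi-\inf\Phi+\gamma(C_2Y+C_3Z)$. Choose $C_3$ large, then $C_2$ large, then $\gamma$ small. For all small $\eta$, with constants independent of $\eta$,
\begin{equation}\label{eq:lyap}
\Psi^+-\Psi\le-c\eta W+C\eta\|e\|^2,\qquad\Psi_0\le C .
\end{equation}

The new batch is independent of the past, so
\[
\E\|e_{r+1}\|^2\le\Big(1-\frac1b\Big)\E\|e_r\|^2+\frac C{b^3}+\frac{C\eta^2}b\E\big(W_r+\|e_r\|^2\big),\qquad\E\|e_0\|^2\le\frac Cb .
\]
For small $\eta$, summing gives $\sum_{r<R}\E\|e_r\|^2\le C(1+R/b^2)+C\eta^2\sum_{r<R}\E W_r$. Insert this into the sum of \eqref{eq:lyap} and fix $\eta$ small enough. Then
\[
\sum_{r<R}\E W_r\le C(1+R/b^2).
\]
Each $w_r$ is queried in at most $2p$ iterations, and $T$ iterations involve $R\le2T/p$ steps, with one communication per step. Therefore $\cS+\cY\le C(p/T+b^{-2})\le C((KT)^{-2/3}+T^{-1})$. \qed

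\section{Proof of Theorem~\ref{thm:scan}}\label{app:scan}
The \emph{stationarity cost} and \emph{tracking cost} of a routine are the sums of $\Phi'(x)^2$ and $\|y-y^*(x)\|^2$ over its queries.

\paragraph{Lower-level SGD.} All queries have $|x|\le T$. We project $y$ onto the ball of radius $L_1T/\mu$ around $y_0$, which contains $y^*(x)$. A step of size $\eta\le1/L_1$ satisfies
\[
\E\|y^+-y^*\|^2\le(1-\mu\eta)\|y-y^*\|^2+\eta^2\sigma^2 .
\]
An SGD run takes $\lceil C\ell\rceil$ steps of size $1/L_1$, followed by $n\le CT$ steps of sizes $2/(\mu t+2L_1)$, $t=0,\dots,n-1$. Let $Y_0\le CT^2$ be its initial squared error. By the recursion, the mean squared error is at most $C$ after the first stage, and at most $C/(1+t)$ after $t$ further steps. The expected tracking cost is $O(Y_0+\ell)$. The routine \textsc{Stay} is such a run with $n=T$.

\paragraph{Estimates.} For accuracy $r\in[\delta/4,1]$, run SGD with $n=\lceil C/r^2\rceil$. At its last iterate $y$, average $n$ independent copies of the Neumann estimator
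\[
\nabla_xf(\xi)-\nabla^2_{xy}g(\zeta_0)\,\frac1{L_1}\sum_{q=0}^{Q}\prod_{j=1}^q\Big(I-\frac{\nabla^2_{yy}g(\zeta_j)}{L_1}\Big)\nabla_yf(\xi),\qquad Q=\lceil C\ell\rceil ,
\]
where $\xi,\zeta_0,\dots,\zeta_Q$ are independent samples. Each copy is bounded by $C$, and its mean is within $C\|y-y^*(x)\|+C(1-\mu/L_1)^Q$ of $\Phi'(x)$. By Markov's inequality, the average has error at most $r$ with probability at least $\frac34$.

Let $\hat g$ be the median of $\lceil C\ell\rceil$ repetitions from the same starting vector. Given the past, it fails with probability at most $T^{-4}$. It takes $O(\ell^2/r^2)$ iterations and has expected tracking cost $O(\ell^2(1+Y_0))$.

Consider the ideal process in which a failed estimate is replaced by the true value. Within the first $T$ iterations, it differs from the algorithm with probability at most $T^{-3}$. Both costs over that horizon are at most $CT^3$, so their expectations change by $O(1)$. It suffices to bound the costs of the ideal process without the cut-off.

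\paragraph{Tests.} In this process, a returned sign is correct and implies $|\Phi'(x)|>\delta$. The answer ``flat'' implies $|\Phi'(x)|\le2s$. If the last accuracy is $r<1$, the test did not stop at $2r$, so $s<4r$ and $|\Phi'(x)|\le4r+\delta\le8r$. If $r=1$, both $s$ and $|\Phi'(x)|$ are at most $G$. Hence a test has stationarity cost
\begin{equation}\label{eq:test}
O\big(\ell^2\min\{1,\Phi'(x)^2/s^2\}\big)
\end{equation}
and expected tracking cost $O(\ell^3(1+Y_0))$. Since $\Phi'$ is Lipschitz, bisection ends after $O(\ell)$ tests.

\paragraph{The scan.} Suppose that the scan starts, and let $\tau$ be the number of intervals it examines. If it reaches interval $i$ and $U_i<\Phi'(X_i)+\delta$, it stops there. Indeed, if $U_i>3\delta$, then $\Phi'(X_i)>2s_i$ and the result is $+$. Otherwise $s_i=\delta$ and $\Phi'(X_i)>-\delta$, so the result is $+$ or flat.

The conditional probability of stopping in interval $i$ is thus at least $G^{-1}\int_i^{i+1}(\Phi'+\delta)_+$. The scan stops at most once, so $\E\int_0^\tau(\Phi'+\delta)_+\le G$. Since $\int_0^\tau\Phi'\ge-\Delta$, it follows that
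\begin{equation}\label{eq:wald}
\E\tau\le\frac{G+\Delta}{\delta},\qquad\E\int_0^\tau|\Phi'|\le2G+\Delta .
\end{equation}

\paragraph{Stationarity cost.} We have $\int_0^\infty\min\{1,b^2/v^2\}\,dv=2|b|$. So averaging \eqref{eq:test} over $U_i$ and $X_i$ gives $O(\ell^2\int_i^{i+1}|\Phi'|)$. By \eqref{eq:wald}, the scan costs $O(\ell^2)$ in expectation. The first test and the bisection cost $O(\ell^3)$, and \textsc{Stay} costs at most $4\delta^2T$. This proves the bound on $\cS$.

\paragraph{Tracking cost.} For interval $i$, store the output $\hat y_i$ of the first SGD run of its test. The scan test in interval $i+1$ starts from $\hat y_i$, as does any later routine at a point of interval $i$. The routines in the first line of Algorithm~\ref{alg}, and the test at $X_0$, start from $y_0$. Put
\[
\Gamma=1+\sum_{i<\tau}\big(1+\|\hat y_i-y^*(X_i)\|^2\big).
\]
Given that interval $i$ is reached, its term has expectation at most $C$. Hence $\E\Gamma\le C/\delta$ by \eqref{eq:wald}.

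Since $y^*$ is Lipschitz, the values of $1+Y_0$ over the first test and the scan sum to at most $C\Gamma$. Each of the $O(\ell)$ later routines has $1+Y_0\le C\Gamma$. The expected tracking cost is therefore $O(\ell^4\,\E\Gamma)=O(\ell^4/\sqrt\epsilon)$. \qed

\end{document}
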